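\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\N{\mathbb{N}}
\def\C{\mathbb{C}}
\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\M{\mathcal{M}}
\def\A{\mathcal{A}}
\def\U{\mathcal{U}}
\def\D{\mathcal{D}}
\def\r{\rho}
\def\s{\sigma}
\def\e{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}

\title{Existence of the noncommutative Lebesgue decomposition with application to quantum contiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the Lebesgue decomposition $\s=R\r R+\s^\perp$ of Fujiwara and Yamagata survives as the dimension grows.
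On a von Neumann algebra, it exists for all pairs of normal states if and only if the algebra is finite; it fails already for certain one-mode Gaussian states relative to a thermal state with the vacuum removed.
For sequences of density matrices, we prove a quantum Le Cam first lemma: quantum contiguity is equivalent to classical contiguity of the outcomes of some measurements that asymptotically attain the fidelity.
We then give a necessary and sufficient condition on the eigenvalues of the reference states for all alternatives to split, along subsequences, into a contiguous part and an asymptotically singular part.
For i.i.d.\ reference states $\r^{\otimes n}$, the condition holds if and only if the nonzero eigenvalues of $\r$ are all equal.
\end{abstract}

\section{Introduction}

In \cite{FY17}, Fujiwara and Yamagata showed that, given density operators $\r$ and $\s$ on a finite dimensional Hilbert space, one can always write
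\begin{equation}\label{eq:FY}
 \s=R\r R+\s^\perp\qquad(R\ge0,\ \s^\perp\ge0,\ \s^\perp\perp\r),
\end{equation}
and that the two summands are unique.
The symbol $\perp$ stands for orthogonality of supports, and $R$ is called a {\em square-root likelihood ratio}.
The decomposition was designed for asymptotic statistics.
It underlies their extension of the quantum local asymptotic normality of \cite{YFG}.
It also underlies their notion of quantum contiguity \cite{FY20}, which requires that the singular parts vanish in the limit and that the operators $R^2$ be uniformly integrable after a negligible modification.

In these applications the dimension tends to infinity, and the limiting states live on infinite dimensional algebras.
Classically this causes no difficulty.
The Lebesgue decomposition exists on every measurable space, and it has an asymptotic form (cf.\ \cite{LeCam}): given probability measures $P_n$ and $Q_n$, truncating the likelihood ratio at a slowly growing level yields, along a subsequence,
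\begin{equation}\label{eq:classical}
 Q_n=Q_n^c+Q_n^s,
\end{equation}
with $Q_n^c$ contiguous to $P_n$ and $Q_n^s$ asymptotically singular to $P_n$.
Accordingly, contiguity has two equivalent descriptions.
One says that no part of $Q_n$ can be separated from $P_n$.
The other says that $Q_n$ is asymptotically given by a uniformly integrable likelihood ratio.
We ask whether \eqref{eq:FY} is equally robust.

Each summand of \eqref{eq:FY} has been studied in infinite dimensions.
There is always a largest part of $\s$ orthogonal to $\r$; see Alberti and Peltri \cite[Theorem 1.11]{AP}.
Sakai \cite{Sakai} solved $\s=R\r R$ when $\s\le\r$, and an unbounded solution exists whenever $\r$ is faithful \cite[Section 15]{Tak70}, \cite{Skau}.
For trace class operators, Yun and Zemel \cite{YZ} showed that the singular part vanishes exactly when there is a positive symmetric solution defined on the range of $\sqrt\r$.
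A likelihood ratio, however, has to be an observable, and a positive operator that is not densely defined may have no positive self-adjoint extension \cite{AN}.
The Lebesgue decompositions of Ando \cite{Ando} and Kosaki \cite{Kosaki} rest on a different notion of absolute continuity.
They always exist but need not be unique, and we shall see that \eqref{eq:FY} behaves in the opposite way.

This paper has two goals.
The first is to find all normal states $\r$ of a von Neumann algebra for which \eqref{eq:FY} exists for every $\s$.
Among density operators, these are the faithful ones and those of finite rank.
The second and main goal is to decide when \eqref{eq:classical} has a quantum counterpart for density matrices $\r_n$.
The answer depends only on their eigenvalues $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$.
After passing to a subsequence on which the innermost limits exist, it is affirmative exactly when
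\[
 \lim_{N\to\infty}\,\lim_{C\to\infty}\,\lim_{n\to\infty}\ \sum_j\min\{\lambda_{n,j},\,C\lambda_{n,Nj}\}=0 .
\]
The condition fails for $\r^{\otimes n}$ as soon as $\r$ has two distinct nonzero eigenvalues, even if $\r$ is a faithful qubit state.
Along a subsequence there are then alternatives that are not contiguous to $\r^{\otimes n}$, although no part of them can be separated from $\r^{\otimes n}$.
The link between the two goals is a quantum Le Cam first lemma.
It gives the contiguity of \cite{FY20} an operational meaning and shows that it is preserved under asymptotic equivalence of experiments.

Section \ref{sec:ac} characterizes absolute continuity in terms of measurements.
Section \ref{sec:Leb} settles the existence problem on von Neumann algebras.
The first lemma and the asymptotic decomposition occupy Section \ref{sec:cont}.
In Section \ref{sec:ex}, we locate exactly where \eqref{eq:FY} fails within a family of squeezed thermal states, and Section \ref{sec:concl} closes with open questions.
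Notation and the standard facts (A1)--(A6) used in the proofs are collected in the Appendix.

\section{Absolute continuity and measurements}\label{sec:ac}

In this section and the next, $\M$ is a von Neumann algebra in standard form on a Hilbert space $\K$, and all functionals are normal.
The basic example is $\M=B(\H)$ acting by left multiplication on the Hilbert--Schmidt operators, where a vector $\psi$ represents the density operator $\psi\psi^*$.

Let $\r=\omega_\psi$ and $\s$ be positive functionals.
We write $\s\perp\r$ if their supports $s(\s)$ and $s(\r)$ are orthogonal.
We call $\s$ {\em absolutely continuous} with respect to $\r$, and write $\s\ll\r$, if there is a positive self-adjoint operator $R$ affiliated with $\M$ such that
\[
 \psi\in\dom R\qquad\text{and}\qquad \s=R\r R:=\omega_{R\psi}.
\]
This does not depend on $\psi$, since two representatives of $\r$ differ by a partial isometry in $\M'$.

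The definition in \cite{FY17} is phrased in terms of excision and amounts to
\begin{equation}\label{eq:excision}
 s(\s)\wedge(I-s(\r))=0 .
\end{equation}
In finite dimensions the two definitions agree \cite[Lemma 2]{FY17}.
In general \eqref{eq:excision} implies $\s\ll\r$, as we show below, so ours is the more generous reading.

\begin{lemma}\label{lem:parallel}
If $\s=R\r R$ and $\psi$ represents $\r$, then $R\psi$ is the only representative of $\s$ parallel to $\psi$.
In particular, the fidelity is $F(\r,\s)=\|R^{1/2}\psi\|^2$.
\end{lemma}

\begin{proof}
The functional $C\mapsto\ip{\psi}{CR\psi}=\ip{R^{1/2}\psi}{CR^{1/2}\psi}$ is positive on $\M'$, so $R\psi$ is parallel to $\psi$.
Every representative of $\s$ has the form $CR\psi$ with a contraction $C\in\M'$.
If it is parallel to $\psi$, then $\ip{R^{1/2}\psi}{CR^{1/2}\psi}=\|R^{1/2}\psi\|^2$, which forces $CR^{1/2}\psi=R^{1/2}\psi$.
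Applying $R^{1/2}$ gives $CR\psi=R\psi$.
\end{proof}

A bounded likelihood ratio becomes available once $\r$ is contaminated by a little of $\s$.
From now on $\e$ ranges over $\{1,\frac12,\frac13,\dots\}$.
By Sakai's theorem (A3), there is $R_\e=R_\e(\s|\r)\in\M$ with
\begin{equation}\label{eq:Re}
 \s=R_\e(\r+\e\s)R_\e,\qquad 0\le R_\e\le\e^{-1/2}s(\r+\s).
\end{equation}
If $\phi$ represents $\r+\e\s$, then $R_\e\M'\phi=\M'R_\e\phi$, so the range of $R_\e$ lies in $s(\s)\K$.
The next lemma says that $R_\e$ lies below every exact likelihood ratio.

\begin{lemma}\label{lem:minimal}
If $\s=R\r'R$ for some $\r'\le\r+\e\s$, then $R_\e\le R$ as quadratic forms.
In particular, \eqref{eq:Re} determines $R_\e$ uniquely.
\end{lemma}

\begin{proof}
Let $\phi$ represent $\r+\e\s$, and put $\xi:=R_\e\phi$.
Two applications of (A1) give a contraction $C\in\M'$ with $C\phi\in\dom R$ and $RC\phi=\xi$.
Put $f(A):=\ip{\xi}{A\phi}$ for $A\in\M'$. Both
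\[
 f(A)=\ip{R_\e^{1/2}\phi}{AR_\e^{1/2}\phi}
 \qquad\text{and}\qquad
 f(AC)=\ip{R^{1/2}C\phi}{AR^{1/2}C\phi}
\]
are positive functionals of $A$.
We compare them by the iteration used in the proof of Sakai's theorem.
Hermiticity gives $f(AC)=f(C^*A)$ for all $A$.
Hence, for $A\ge0$,
\[
 |f(AC^k)|^2\le f(A)f(C^{*k}AC^k)=f(A)f(AC^{2k}).
\]
Taking $k=1,2,4,\dots$ and using $\|C\|\le1$, we obtain $f(AC)\le f(A)$.

Now let $\eta\in\dom R^{1/2}$ and $\zeta=A\phi$ with $A\in\M'$.
Since $R_\e\zeta=RAC\phi$,
\[
 |\ip{\eta}{R_\e\zeta}|^2
 \le\|R^{1/2}\eta\|^2f(A^*AC)
 \le\|R^{1/2}\eta\|^2\ip{\zeta}{R_\e\zeta}.
\]
Letting $\zeta\to s(\r+\s)\eta$ yields $\ip{\eta}{R_\e\eta}\le\|R^{1/2}\eta\|^2$.
\end{proof}

We next bring in measurements.
Let $\r$ and $\s$ be states.
If $P$ and $Q$ are the laws of $R_\e$ under $\r$ and $\s$, then $dQ=r^2\,d(P+\e Q)$ on the half-line $r\ge0$.
By Lemma \ref{lem:parallel} and (A2),
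\begin{equation}\label{eq:almost}
 F(P,Q)\le\int r\,d(P+\e Q)=F(\r+\e\s,\s)\le F(\r,\s)+\sqrt\e .
\end{equation}
Moreover, for every Borel set $A$ and every $m>0$,
\begin{equation}\label{eq:tail}
 Q(A)\le Q\{r>m\}+m^2\bigl(P(A)+\e\bigr).
\end{equation}

That measuring the likelihood ratio attains the fidelity is an observation of Fuchs and Caves \cite{FC}.
We need a converse that is free of the dimension.
As in Kre\u{\i}n's theory of positive extensions (see \cite{AN}), we work with the bounded transform $T=R(I+R)^{-1}$.
For $m\ge1$, put
\[
 h_m(r):=\frac r{r+m},\qquad
 g_m(t):=\frac t{t+m(1-t)},\qquad
 \chi(t):=\frac t{1-t}\quad(0\le t<1),\qquad\chi(1):=0 .
\]
The function $h_m$ is operator monotone on $[0,\infty)$, and $g_m$ is operator convex on $[0,1]$.
Also $g_m=h_m\circ\chi$ on $[0,1)$, and $g_m(1)=1$.

\begin{lemma}\label{lem:meas}
Let $\psi$ and $\xi$ be parallel representatives of states $\r$ and $\s$ in any normal representation of $\M$.
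Let $E$ be a measurement whose outcome laws $P$ and $Q$ have densities $\dot P$ and $\dot Q=1-\dot P$ with respect to $P+Q$. Put
\[
 t:=\frac{\dot Q^{1/2}}{\dot P^{1/2}+\dot Q^{1/2}},\qquad T:=\int t\,dE .
\]
Then $0\le T\le I$, and
\[
 \|T\psi-(I-T)\xi\|^2\le\tfrac12\bigl(F(P,Q)-F(\r,\s)\bigr),
 \qquad
 \s(g_m(T))\le\int g_m(t)\,dQ .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the density of the signed measure ${\rm Re}\ip{\psi}{E(\cdot)\xi}$, whose total mass is $F(\r,\s)$.
The Schwarz inequality gives $2\nu\le c\dot P+\dot Q/c$ almost everywhere for each rational $c>0$, so $\nu\le(\dot P\dot Q)^{1/2}$.
Dilating $E$ to a projection-valued measure and using $t\dot P^{1/2}=(1-t)\dot Q^{1/2}$, we find
\begin{align*}
 \|T\psi-(I-T)\xi\|^2
 &\le\int\bigl(t^2\dot P+(1-t)^2\dot Q-2t(1-t)\nu\bigr)\,d(P+Q)\\
 &=\int2t(1-t)\bigl((\dot P\dot Q)^{1/2}-\nu\bigr)\,d(P+Q).
\end{align*}
Since $2t(1-t)\le\frac12$, the first inequality follows.
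The second is the operator Jensen inequality.
\end{proof}

Note that $P\{t>1-\delta\}\le\delta^2/(1-\delta)^2$, and that $g_m\to0$ uniformly on $[0,1-\delta]$.
For classically contiguous outcome laws $Q_n\lhd P_n$ we therefore have
\begin{equation}\label{eq:tight}
 \lim_{m\to\infty}\limsup_{n\to\infty}\int g_m(t_n)\,dQ_n=0 .
\end{equation}

\begin{theorem}\label{thm:RN}
For states $\r$ and $\s$ on $\M$, the following conditions are equivalent.
\begin{itemize}
\item[{\rm (a)}] $\s\ll\r$.
\item[{\rm (b)}] The laws of the operators $R_\e$ under $\s$ form a tight family.
\item[{\rm (c)}] Some measurement satisfies $F(P,Q)=F(\r,\s)$ and $Q\ll P$.
\item[{\rm (d)}] Some sequence of measurements satisfies $F(P_n,Q_n)\to F(\r,\s)$ and $Q_n\lhd P_n$.
\end{itemize}
They hold whenever \eqref{eq:excision} does.
\end{theorem}

\begin{proof}
Suppose $\s=R\r R$.
By Lemma \ref{lem:minimal},
\[
 \s\{R_\e>m\}\le2\s(h_m(R_\e))\le2\s(h_m(R)),
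\]
which gives (b).
By Lemma \ref{lem:parallel}, measuring $R$ gives (c).
The implication (c) $\Rightarrow$ (d) is trivial, and (b) $\Rightarrow$ (d) follows from \eqref{eq:almost} and \eqref{eq:tail}.

Assume (d).
Fix parallel representatives $\psi$ and $\xi$, and let $T$ be a weak cluster point of the operators $T_n$ of Lemma \ref{lem:meas}. Then
\begin{equation}\label{eq:T}
 T\psi=(I-T)\xi .
\end{equation}
Hence the projection $\Pi$ onto $\ker(I-T)$ satisfies $\Pi\psi=0$.
On the positive contractions, $X\mapsto\s(g_m(X))$ is convex and strongly continuous, so it is weakly lower semicontinuous.
Since $\Pi\le g_m(T)$ for all $m$, Lemma \ref{lem:meas} and \eqref{eq:tight} give $\Pi\xi=0$.
Now \eqref{eq:T} says that $\psi=(I-T)(\psi+\xi)$ and $\xi=T(\psi+\xi)$.
Thus $\psi\in\dom\chi(T)$ and $\chi(T)\psi=\xi$, proving (a).

Finally, assume \eqref{eq:excision}, and apply Lemma \ref{lem:meas} to the measurement of $R_{1/n}$.
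As $Q_n\{0\}=0$, we may take $t_n(0)=0$, so that $T_n\le s(\s)$.
By \eqref{eq:almost}, a cluster point $T$ again satisfies \eqref{eq:T}.
This time $\Pi\le s(\s)$ and $\Pi\psi=0$, so $\Pi=0$ by \eqref{eq:excision}.
We conclude as before.
\end{proof}

\section{Lebesgue decomposition}\label{sec:Leb}

By a {\em Lebesgue decomposition} of $\s$ with respect to a state $\r$ we mean an expression $\s=\s_1+\tau$ by positive functionals with $\s_1\ll\r$ and $\tau\perp\r$.
Throughout this section, $\psi$ represents $\r$, $p:=s(\r)$, and $z$ is the central support of $I-p$.

There is only one candidate.
Given a representative $\xi$ of $\s$, put
\[
 E':=[\M p\xi]\in\M',\qquad \s^a:=\omega_{E'\xi},\qquad\s^\perp:=\omega_{(I-E')\xi}.
\]
Then $\s=\s^a+\s^\perp$ and $\s^\perp\perp\r$.
The first assertion of the next lemma is known \cite[Section 1.2.3]{AP}.

\begin{lemma}\label{lem:unique}
The functional $\s^\perp$ is the largest positive $\tau\le\s$ with $\tau\perp\r$, and $(\s^a)^\perp=0$.
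If a Lebesgue decomposition of $\s$ exists, it is $\s^a+\s^\perp$.
\end{lemma}

\begin{proof}
By definition,
\[
 \s^\perp(A^*A)=\inf_{B\in\M}\s\bigl((A-Bp)^*(A-Bp)\bigr).
\]
So $\s^\perp$ does not depend on $\xi$, and $(\s_1+\tau)^\perp=\s_1^\perp+\tau$ whenever $\tau\perp\r$.
This gives the first assertion.
For the second, it suffices to show that $\s=R\r R$ implies $\s^\perp=0$.
With $\xi=R\psi$ we have
\[
 \|R^{1/2}(I-E')\psi\|^2=\ip{\psi}{(I-E')p\xi}=0,
\]
and therefore $(I-E')\xi=R(I-E')\psi=0$.
\end{proof}

The existence problem is thus whether $\s^\perp=0$ implies $\s\ll\r$.

\subsection{Case 1: when $pz$ is finite}

\begin{lemma}\label{lem:case1}
If the projection $pz$ is finite and $\s^\perp=0$, then \eqref{eq:excision} holds.
\end{lemma}

\begin{proof}
Put $q:=s(\s)$ and $k:=q\wedge(I-p)$, so that $k\le z$.
The assumption $\s^\perp=0$ means $[\M p\xi]=[\M\xi]$.
Since $p\xi=p(q-k)\xi$, we also have $[\M(q-k)\xi]=[\M\xi]$.
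By (A4),
\[
 q=[\M'\xi]\sim[\M'(q-k)\xi]=q-k\sim q\vee(I-p)-(I-p)\le p .
\]
Hence $qz$ is finite and equivalent to $qz-k$, which forces $k=0$.
\end{proof}

\subsection{Case 2: when $pz$ is infinite}

In this case we place inside $\M$ a positive operator with no positive self-adjoint extension, of the kind studied by Ando and Nishio \cite{AN}.

\begin{lemma}\label{lem:case2}
If $pz$ is infinite, there is a state $\s$ with $\s^\perp=0$ and $\s\not\ll\r$.
\end{lemma}

\begin{proof}
Choose $V\in\M$ with $V^*V=pz$ such that $f:=pz-VV^*$ is a nonzero projection.
Since $f\le z$, there is a nonzero partial isometry $u\in\M$ with $uu^*\le f$ and $e:=u^*u\le I-p$.
The operators $u_j:=V^{j-1}u$, $j\ge1$, satisfy $pu_j=u_j$ and $u_i^*u_j=\delta_{ij}e$. Put
\[
 A:=p-\sum_j(1-4^{-j})u_ju_j^*,\qquad
 Z:=A+\sum_j2^{-j}u_j^*,\qquad \xi:=Z\psi .
\]
Then $pZ=A$, and $A$ is positive and injective on $p\K$.
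In particular, $\xi$ is nonzero and parallel to $\psi$.
Normalization being irrelevant, we take $\s:=\omega_\xi$.

As $\delta\downarrow0$, we have $Z(A+\delta)^{-1}p\xi=Z(A+\delta)^{-1}A\psi\to\xi$.
Thus $E'\xi=\xi$, that is, $\s^\perp=0$.

Suppose that $\s=R\r R$.
Lemma \ref{lem:parallel} gives $R\psi=Z\psi$.
So $R$ agrees with $Z$ on $\M'\psi$ and, being closed, on $p\K$.
For $\eta\in\dom R$, put $\zeta_N:=\sum_{j\le N}2^ju_j\eta\in p\K$. Then
\[
 R\zeta_N=\sum_{j\le N}2^{-j}u_j\eta+Ne\eta,\qquad
 \ip{\zeta_N}{R\zeta_N}=N\|e\eta\|^2 .
\]
By the Schwarz inequality,
\[
 N\|e\eta\|^2-\|\eta\|^2\le|\ip{\eta}{R\zeta_N}|\le\sqrt N\,\|e\eta\|\,\|R^{1/2}\eta\|
\]
for all $N$.
Hence $e\eta=0$, contradicting the density of $\dom R$.
\end{proof}

Lemmas \ref{lem:unique}--\ref{lem:case2} and Theorem \ref{thm:RN} give the following result.

\begin{theorem}[existence]\label{thm:exist}
Every normal state on $\M$ has a Lebesgue decomposition with respect to $\r$ if and only if $pz$ is finite.
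\end{theorem}

Because Lemma \ref{lem:case1} verifies \eqref{eq:excision}, the theorem remains true when absolute continuity is defined by excision.

\begin{corollary}
Lebesgue decompositions exist for all pairs of normal states on $\M$ if and only if $\M$ is finite.
On $B(\H)$, they exist for a given $\r$ and all $\s$ if and only if $\r$ is faithful or has finite rank.
\end{corollary}

\begin{proof}
In a finite algebra, $pz$ is always finite.
Otherwise, take a nonunitary isometry $V\in\M$ and a state $\omega$ with $s(\omega)\le I-VV^*$.
For $\r:=\sum_{j\ge1}2^{-j}V^j\omega V^{*j}$, the projection $p$ is an infinite orthogonal sum of copies of $s(\omega)\le I-p$.
So $pz=p$ is infinite.
In $B(\H)$, we have $z=0$ for faithful $\r$ and $z=I$ otherwise.
\end{proof}

\section{Quantum contiguity}\label{sec:cont}

We return to the setting of \cite{FY17,FY20}.
Let $\r_n$ and $\s_n$ be density operators on finite dimensional Hilbert spaces $\H_n$.
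Write $\s_n=\mathcal R_n\r_n\mathcal R_n+\s_n^\perp$ as in \eqref{eq:FY}, and put $R_{\e,n}:=R_\e(\s_n|\r_n)$.
We call a sequence of positive operators $S_n$ {\em admissible} if $S_n^2$ is uniformly integrable under $\r_n$, that is,
\[
 \lim_{m\to\infty}\sup_n\Tr\r_nS_n^2\,1_{(m,\infty)}(S_n)=0 .
\]

\begin{define}[{\cite[Definition 4.2]{FY20}}]
The sequence $\s_n$ is {\em contiguous} to $\r_n$, written $\s_n\lhd\r_n$, if $\Tr\r_n\mathcal R_n^2\to1$ and $\Tr\r_n(S_n-\mathcal R_n)^2\to0$ for some admissible $S_n$.
\end{define}

The other classical description of contiguity suggests a second notion.
The condition $F(\r_n,\tau_n)\to0$ in it means that some tests separate $\tau_n$ from $\r_n$ with vanishing errors.

\begin{define}
The sequence $\s_n$ is {\em inseparable} from $\r_n$ if $0\le\tau_n\le\s_n$ and $F(\r_n,\tau_n)\to0$ imply $\Tr\tau_n\to0$.
\end{define}

For $k=0,1,2,\dots$, put
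\[
 \beta_n(k):=\max\{\Tr\tau-kF(\r_n,\tau)\mid0\le\tau\le\s_n\}\in[0,1].
\]
A maximizer satisfies $\Tr\tau\ge\beta_n(k)$ and $kF(\r_n,\tau)\le1$.
It follows that inseparability is equivalent to $\lim_k\limsup_n\beta_n(k)=0$.

Given a free ultrafilter $\U$ on $\N$, the two sequences define normal states $\r_\U$ and $\s_\U$ on the ultraproduct $\M_\U$; see (A6).
The following lemma transfers the results of Sections \ref{sec:ac} and \ref{sec:Leb} to sequences.

\begin{lemma}\label{lem:transfer}
{\rm (i)} For each $\e$, the law of $R_{\e,n}$ under $\s_n$ converges weakly along $\U$ to the law of $R_\e(\s_\U|\r_\U)$ under $\s_\U$.

{\rm (ii)} $\lim_{k\to\infty}\lim_{n\to\U}\beta_n(k)=\|(\s_\U)^\perp\|$.
\end{lemma}

\begin{proof}
(i) The bounded sequence $X:=(R_{\e,n})_n$ satisfies $\s_\U=X(\r_\U+\e\s_\U)X$.
Put $s:=s(\r_\U+\s_\U)$.
Evaluating at $I-s$ gives $(I-s)Xs=0$.
So $X$ commutes with $s$, and $Xs=R_\e(\s_\U|\r_\U)$ by Lemma \ref{lem:minimal}.
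For continuous $f$ we get $\s_\U(f(Xs))=\s_\U(f(X))=\lim_\U\Tr\s_nf(R_{\e,n})$.

(ii) Denote the left-hand side by $\beta$, and let $0<b<\beta$.
Let $k(n)$ be the largest $k\le n$ with $\beta_n(k)>b$, and let $\tau_n$ attain $\beta_n(k(n))$.
Then $k(n)\to\infty$ along $\U$, so $\lim_\U F(\r_n,\tau_n)=0$.
Thus $\tau_\U\le\s_\U$ and $\tau_\U\perp\r_\U$, whence $\|(\s_\U)^\perp\|\ge b$.

Conversely, write $(\s_\U)^\perp=\tau_\U$ and $(\s_\U)^a=\tau'_\U$ with $\tau_n,\tau_n'\ge0$.
Choose $0\le X_n\le I$ with $\tau_n=\sqrt{\tau_n+\tau_n'}\,X_n\sqrt{\tau_n+\tau'_n}$.
By the Powers--St{\o}rmer inequality $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$, the operators $\sqrt{\s_n}X_n\sqrt{\s_n}\le\s_n$ also have ultralimit $(\s_\U)^\perp$.
Their fidelity with $\r_n$ tends to zero along $\U$, so $\beta\ge\|(\s_\U)^\perp\|$.
\end{proof}

\subsection{Le Cam's first lemma}

\begin{theorem}[quantum Le Cam first lemma]\label{thm:first}
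For density operators $\r_n$ and $\s_n$ on finite dimensional spaces, the following conditions are equivalent.
\begin{itemize}
\item[{\rm (a)}] $\s_n\lhd\r_n$.
\item[{\rm (b)}] $\|\s_n-S_n\r_nS_n\|_1\to0$ for some admissible $S_n$.
\item[{\rm (c)}] $\displaystyle\lim_{m\to\infty}\sup_\e\limsup_{n\to\infty}\s_n\{R_{\e,n}>m\}=0$.
\item[{\rm (d)}] There are measurements on $\H_n$ whose outcome laws satisfy $Q_n\lhd P_n$ and $F(P_n,Q_n)-F(\r_n,\s_n)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
On two copies of the Hilbert--Schmidt space, the vectors
\[
 \psi_n:=\sqrt{\r_n}\oplus0,\qquad\xi_n:=\mathcal R_n\sqrt{\r_n}\oplus\sqrt{\s_n^\perp}
\]
represent $\r_n$ and $\s_n$.
They are parallel because $s(\r_n)\xi_n=s(\r_n)\mathcal R_n\psi_n$.
Since
\[
 \|S_n\psi_n-\xi_n\|^2=\Tr\r_n(S_n-\mathcal R_n)^2+(1-\Tr\r_n\mathcal R_n^2),
\]
condition (a) says that $\|S_n\psi_n-\xi_n\|\to0$ for some admissible $S_n$.
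This implies (b).

Assume (b).
By admissibility,
\[
 \delta(m):=\limsup_n\Tr\s_nh_m(S_n)=\limsup_n\Tr\r_nS_n^2h_m(S_n)
\]
tends to zero as $m\to\infty$.
Fix $\U$, and let $T\in\M_\U$ be given by the sequence $S_n(I+S_n)^{-1}$. Then
\[
 T\r_\U T=(I-T)\s_\U(I-T),\qquad\s_\U(g_m(T))\le\delta(m).
\]
In particular, $\s_\U\{T=1\}=0$.
Put $R:=\chi(T)$ and $\Pi_l:=1_{[0,1-1/l]}(T)$.
The first identity gives $(R\Pi_l)\r_\U(R\Pi_l)=\Pi_l\s_\U\Pi_l$.
Letting $l\to\infty$, we see that representatives of $\r_\U$ lie in $\dom R$ and that $\s_\U=R\r_\U R$.
By Lemmas \ref{lem:transfer}(i) and \ref{lem:minimal},
\[
 \lim_{n\to\U}\Tr\s_nh_m(R_{\e,n})\le\s_\U(h_m(R))\le\delta(m).
\]
As $\U$ and $\e$ are arbitrary, (c) follows.

Assume (c).
By a diagonal argument there is a sequence $\e_n\to0$ with
$\lim_m\limsup_n\s_n\{R_{\e_n,n}>m\}=0$.
In view of \eqref{eq:almost} and \eqref{eq:tail}, measuring $R_{\e_n,n}$ gives (d).

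Assume (d), and let $T_n$ be as in Lemma \ref{lem:meas}. Then
\[
 \eta_n:=\|T_n\psi_n-(I-T_n)\xi_n\|+\frac1n\to0,\qquad
 \lim_m\limsup_n\Tr\s_ng_m(T_n)=0 .
\]
Put $\Pi_n:=1_{[0,1-\sqrt{\eta_n}\,]}(T_n)$ and $S_n:=\chi(T_n)\Pi_n$.
Since $\|(I-T_n)^{-1}\Pi_n\|\le\eta_n^{-1/2}$, we have $\|S_n\psi_n-\Pi_n\xi_n\|\le\sqrt{\eta_n}$.
For fixed $m$ and large $n$, both $I-\Pi_n$ and $1_{(m,\infty)}(S_n)$ are at most $2g_m(T_n)$.
The first bound gives $\|S_n\psi_n-\xi_n\|\to0$.
The second then gives
\[
 \limsup_n\Tr\r_nS_n^2\,1_{(m,\infty)}(S_n)\le2\limsup_n\Tr\s_ng_m(T_n).
\]
Each $S_n$ is bounded, so the sequence is admissible, and (a) holds.
\end{proof}

Condition (c) is the analogue of the classical tightness criterion and involves no unspecified modification of the likelihood ratio.
Condition (d) has the following consequence, which extends the criterion of \cite[Section 7]{FY20} for convergent sequences on a fixed finite dimensional space.

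\begin{corollary}\label{cor:limit}
Let $\r$ and $\s$ be normal states on a von Neumann algebra.
Suppose that there are channels carrying $(\r_n,\s_n)$ to $(\r,\s)$, and channels carrying $(\r,\s)$ to $(\r_n,\s_n)$, with errors tending to zero in norm.
Then $\s_n\lhd\r_n$ if and only if $\s\ll\r$.
Likewise, if two sequences of pairs of density matrices are related in this way, then both are contiguous or neither is.
\end{corollary}

\begin{proof}
By (A2), the fidelities of the two pairs differ by $o(1)$.
Composing a measurement with a channel transports it from one pair to the other and changes the outcome laws by $o(1)$ in total variation.
Now use condition (d) in Theorems \ref{thm:RN} and \ref{thm:first}.
\end{proof}

\subsection{Asymptotic Lebesgue decomposition}

Theorem \ref{thm:first}(b) tells us how to formulate \eqref{eq:classical} for quantum states.

\begin{define}
An {\em asymptotic Lebesgue decomposition} of $\s_n$ with respect to $\r_n$ is an expression $\s_n=\s_n^c+\s_n^s$ by positive operators such that $F(\r_n,\s_n^s)\to0$ and $\|\s_n^c-S_n\r_nS_n\|_1\to0$ for some admissible $S_n$.
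\end{define}

Let $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ be the eigenvalues of $\r_n$, continued by zeros.
For $N,C\in\N$, put
\begin{equation}\label{eq:kappa}
 \kappa_n(N,C):=\sum_j\min\{\lambda_{n,j},\,C\lambda_{n,Nj}\},\qquad
 \kappa:=\lim_{N\to\infty}\lim_{C\to\infty}\lim_{n\to\infty}\kappa_n(N,C).
\end{equation}
We assume that the innermost limits exist, as they always do along a subsequence.
The other two limits are monotone.
Roughly speaking, $\kappa=0$ means that, starting from a typical eigenvalue, the spectrum falls by an unbounded factor while the index grows by a bounded factor.

The problem of reading off the type of an ultraproduct of matrix algebras from the density matrices is discussed in \cite{Arulseelan}.
The next lemma decides finiteness.
It also shows that an infinite support always comes with a kernel in the limit, even when every $\r_n$ is faithful.

\begin{lemma}\label{lem:kappa}
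Let $p:=s(\r_\U)$, and let $z$ be the central support of $I-p$ in $\M_\U$.
If $\kappa=0$, then $p$ is finite.
If $\kappa>0$, then $pz$ is infinite.
\end{lemma}

\begin{proof}
Write $\r=\r_\U=\omega_\psi$.

We first show that $\kappa>0$ if $p$ is infinite.
Choose $V\in\M_\U$ with $V^*V=p$ such that $f:=p-VV^*$ is a nonzero projection.
Take density operators $\omega_n$ with $s(\omega_\U)\le f$, and let $\mu_{n,1}\ge\mu_{n,2}\ge\cdots$ be their eigenvalues.
For $N\in\N$, the row $U:=(f,Vf,\dots,V^{N-1}f)$ satisfies $U^*U=f\otimes I_N$ and $UU^*\le p$.
So the functional $U^*\r U$ on $\M_\U\otimes M_N(\C)$ has support $f\otimes I_N$.
Given $\delta>0$, (A5) provides $C$ with
\[
 \|(\omega_\U\otimes\Tr-C\,U^*\r U)_+\|<\delta .
\]
By Kaplansky's density theorem, this remains true with $U$ replaced by a suitable sequence of contractions $U_n:\H_n\otimes\C^N\to\H_n$. Hence
\[
 \lim_{n\to\U}\Tr(\omega_n\otimes I_N-C\,U_n^*\r_nU_n)_+<\delta .
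\]
The decreasingly ordered eigenvalues of Hermitian matrices satisfy
$\sum_i(\lambda_i(A)-\lambda_i(B))_+\le\Tr(A-B)_+$, because $B+(A-B)_+$ dominates both $A$ and $B$.
The $Nj$-th eigenvalue of $\omega_n\otimes I_N$ is $\mu_{n,j}$, and that of $U_n^*\r_nU_n$ is at most $\lambda_{n,Nj}$.
Consequently, for every $N$,
\[
 d(N,C):=\lim_{n\to\U}\sum_j(\mu_{n,j}-C\lambda_{n,Nj})_+\longrightarrow0\qquad(C\to\infty).
\]
Fix $C_1$ with $d(1,C_1)\le\frac12$. Summing the inequalities
\[
 C_1\min\{\lambda_{n,j},C\lambda_{n,Nj}\}
 \ge\mu_{n,j}-(\mu_{n,j}-C_1\lambda_{n,j})_+-(\mu_{n,j}-C_1C\lambda_{n,Nj})_+
\]
over $j$, we obtain $\kappa\ge1/(2C_1)$.

We next show that $\kappa=0$ if $p$ is finite.
Given $N$, choose $C$ with $\lim_n\kappa_n(N,C)\ge\kappa/2$.
In an ordered eigenbasis of $\r_n$, put
\[
 \tau_n:=\sum_j\min\{\lambda_{n,j},C\lambda_{n,Nj}\}\ket j\bra j,\qquad
 v_{i,n}:=\sum_{j\le(\dim\H_n)/N}\ket{Nj-i}\bra j\quad(0\le i<N).
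\]
The $v_{i,n}$ are partial isometries with orthogonal ranges, and their common initial space carries $\tau_n$.
Moreover, $\tau_n\le\r_n$ and $v_{i,n}\tau_nv_{i,n}^*\le C\r_n$.
Therefore $f_N:=s(\tau_\U)\le p$, and $p$ contains $N$ mutually orthogonal projections equivalent to $f_N$.
The algebra $p\M_\U p$ is finite and has a faithful normal state, so it has a faithful normal tracial state.
The trace of $f_N$ is at most $1/N$, and (A5) gives $\r(f_N)\to0$.
But $\r(f_N)\ge\|\tau_\U\|\ge\kappa/2$.

It remains to show that $pz$ is infinite if $p$ is.
Let $V$ and $f$ be as in the first step.
By Kaplansky's theorem, there are contractions $a^k=(a_n^k)_n\in\A$ with $\|(a^k-V)\psi\|<2^{-k}$.
Let $k(n)$ be the largest $k\le n$ such that
\[
 \|(a_n^k-a_n^l)\sqrt{\r_n}\|_2<2^{1-l}\qquad(1\le l\le k).
\]
Then $k(n)\to\infty$ along $\U$.
So $a:=(a_n^{k(n)})_n$ satisfies $\|(a-a^l)\psi\|\le2^{1-l}$ for all $l$, and hence $a\psi=V\psi$.
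Since each $\H_n$ is finite dimensional, $a=W|a|$ with a unitary $W\in\A$.
From $\|a\psi\|=\|\psi\|$ we get $|a|\psi=\psi$.
Thus $W\psi=V\psi$, that is, $Wp=V$.
Now $f$ is orthogonal to $VV^*=WpW^*$, so $W^*fW\le I-p$ and $f\le z$.
The partial isometry $Vz$ shows that $pz\sim pz-f$.
\end{proof}

We can now prove the main result.

\begin{theorem}[asymptotic Lebesgue decomposition]\label{thm:main}
Let $\r_n$ be density operators on finite dimensional spaces for which the limits in \eqref{eq:kappa} exist.
The following conditions are equivalent.
\begin{itemize}
\item[{\rm (a)}] $\kappa=0$.
\item[{\rm (b)}] For any states $\s_n$, every subsequence has a further subsequence along which $\s_n$ admits an asymptotic Lebesgue decomposition with respect to $\r_n$.
\item[{\rm (c)}] Any states $\s_n$ that are inseparable from $\r_n$ along a subsequence are contiguous to $\r_n$ along a further subsequence.
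\end{itemize}
\end{theorem}

\begin{proof}
For an inseparable sequence, any asymptotic Lebesgue decomposition has $\Tr\s_n^s\to0$.
So (b) $\Rightarrow$ (c) follows from Theorem \ref{thm:first}.

To prove (c) $\Rightarrow$ (b), pass to a subsequence on which every $\beta_n(k)$ converges, and put $\beta:=\lim_k\lim_n\beta_n(k)$.
Any $0\le\tau_n\le\s_n$ with $F(\r_n,\tau_n)\to0$ satisfy $\limsup_n\Tr\tau_n\le\beta$.
Let $\s_n^s$ attain $\beta_n(k(n))$, where $k(n)\to\infty$ so slowly that $\beta_n(k(n))\to\beta$.
Then $F(\r_n,\s_n^s)\to0$ and $\Tr\s_n^s\to\beta$.
Put $\s_n^c:=\s_n-\s_n^s$.
If $\beta=1$, we take $S_n=0$.
Otherwise, suppose $0\le\tau_n\le\s_n^c$ and $F(\r_n,\tau_n)\to0$.
By subadditivity, $F(\r_n,\s_n^s+\tau_n)\to0$, so $\Tr\tau_n\to0$.
The states $\s_n^c/\Tr\s_n^c$ are thus inseparable from $\r_n$, and (c) and Theorem \ref{thm:first} give (b).

For (a) $\Rightarrow$ (c), let $\s_n$ be inseparable from $\r_n$ along a subsequence.
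Refine it so that, for each $\e$, the law of $R_{\e,n}$ under $\s_n$ converges weakly; these laws live on $[0,\e^{-1/2}]$.
Let $\U$ contain the refined subsequence.
Lemma \ref{lem:transfer}(ii) gives $(\s_\U)^\perp=0$.
By Lemma \ref{lem:kappa} and Theorem \ref{thm:exist}, we have $\s_\U\ll\r_\U$.
By Theorem \ref{thm:RN} and Lemma \ref{lem:transfer}(i), the limit laws form a tight family.
Hence Theorem \ref{thm:first}(c) holds along the refined subsequence.

Finally, suppose $\kappa>0$, and fix $\U$.
Lemmas \ref{lem:kappa} and \ref{lem:case2} provide a normal state on $\M_\U$ that has no singular part and is not absolutely continuous with respect to $\r_\U$.
By (A6), it equals $\s_\U$ for some density operators $\s_n$.
Choose a subsequence along which the numbers $\beta_n(k)$ and the laws of $R_{\e,n}$ under $\s_n$ all converge to their $\U$-limits.
This is possible because $k$ and $\e$ range over countable sets.
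Along this subsequence, $\s_n$ is inseparable from $\r_n$ by Lemma \ref{lem:transfer}(ii).
By Lemma \ref{lem:transfer}(i) and Theorem \ref{thm:RN}, the limit laws are not tight.
So Theorem \ref{thm:first}(c) fails along every further subsequence, and (c) is false.
\end{proof}

For an arbitrary sequence $\r_n$, it follows that (b) and (c) hold exactly when $\kappa=0$ along every subsequence on which $\kappa$ is defined.
We apply this to the reference states of i.i.d.\ models.

\begin{corollary}[i.i.d.\ reference states]\label{cor:iid}
Let $\r$ be a density operator on a finite dimensional space.
Conditions {\rm (b)} and {\rm (c)} of Theorem \ref{thm:main} hold for $\r_n=\r^{\otimes n}$ if and only if the nonzero eigenvalues of $\r$ are all equal.
\end{corollary}

\begin{proof}
If they are equal, then $\kappa_n(N,C)\le1/N$.
Otherwise we show that $\kappa=1$ wherever it is defined.

Let $Y_n$ take the value $-\log\lambda_{n,j}$ with probability $\lambda_{n,j}$.
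It is distributed as a sum of $n$ bounded i.i.d.\ variables with some mean $H$ and variance $v>0$.
By the Berry--Esseen theorem, the probability that $Y_n$ lies in any interval differs from its normal approximation by at most $B/\sqrt n$, for a constant $B$.
In particular, intervals of unit length have probability $O(1/\sqrt n)$ uniformly. So there is a constant $B'$ with
\[
 D_n(y):=\#\{j\mid\lambda_{n,j}\ge e^{-y}\}={\rm E}\bigl[e^{Y_n}1_{\{Y_n\le y\}}\bigr]\le B'e^y/\sqrt n .
\]
Fix $a>0$ and $N$.
If $|y-nH|\le a\sqrt n$ and $2L\le\sqrt n$, the normal approximation gives the interval $(y+L,y+2L]$ probability at least $cL/\sqrt n$, where $c>0$ depends only on $a$ and $v$.
Choose $L$ with $cL\ge B+1$ and $e^L\ge B'N$.
For such $y$ and large $n$,
\[
 D_n(y+2L)\ge e^{y+L}/\sqrt n\ge ND_n(y).
\]
When $y=-\log\lambda_{n,j}$ lies in this range, we have $D_n(y)\ge j$, and therefore $\lambda_{n,Nj}\ge e^{-2L}\lambda_{n,j}$.
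For $C\ge e^{2L}$ and large $n$, Chebyshev's inequality now gives $\kappa_n(N,C)\ge1-v/a^2$.
Since $N$ and $a$ are arbitrary, $\kappa=1$.
\end{proof}

\section{Example}\label{sec:ex}

The failure of \eqref{eq:FY} occurs for familiar states of a single bosonic mode.
To detect it, we use the following criterion, which adapts the extension theorem of \cite{AN} to our problem.

\begin{lemma}\label{lem:range}
Let $\r\ne0$ and $\s$ be positive trace class operators on $\H$, and put $K:=(\sqrt\r\,\s\sqrt\r)^{1/2}$.
Then $\s$ has a Lebesgue decomposition with respect to $\r$ if and only if
\[
 \D:=\{y\in\H\mid\sqrt\r\,\s y\in\ran K^{3/2}\}
\]
is dense in $\H$.
\end{lemma}

\begin{proof}
Take the polar decomposition $\sqrt\s\sqrt\r=UK$, and put $\xi:=\sqrt\s\,U$.
For the representative $\sqrt\s$ of $\s$, the projection $E'$ is right multiplication by $UU^*$.
Hence $\s^a=\xi\xi^*$.
Since $\sqrt\r\,\xi=K\ge0$, the vector $\xi$ is parallel to $\sqrt\r$.
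Also $K\xi^*=\sqrt\r\,\s$ and $\ran\xi^*\perp\ker K$, so
$\D=\{y\mid\xi^*y\in\ran K^{1/2}\}$.

If $\s^a=R\r R$, then $R\sqrt\r=\xi$ by Lemma \ref{lem:parallel}, and $Y:=R^{1/2}\sqrt\r$ satisfies $Y^*Y=K$.
For $y\in\dom R$ we get $\xi^*y=Y^*R^{1/2}y\in\ran Y^*=\ran K^{1/2}$.
Thus $\D$ is dense.

Conversely, if $\D$ is dense, then $W:=K^{-1/2}\xi^*$ is closed and densely defined on $\D$, the inverse being taken on $(\ker K)^\perp$.
It satisfies $W\sqrt\r=K^{1/2}$ and $W^*K^{1/2}=\xi$.
So $R:=W^*W$ is positive and self-adjoint, and $R\sqrt\r=\xi$.
\end{proof}

Let $a$ be the annihilation operator and $\ket0$ the vacuum.
Normalizing constants play no role and are omitted.
For $0<x<1$, put
\[
 \theta:=x^{a^*a},\qquad\r:=\theta-\ket0\bra0 .
\]
This is a thermal state conditioned on containing at least one photon.
For $b,c>0$ with $b+c<1$, let $\s_{b,c}$ be the operator with Bargmann kernel
\[
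 \exp\Bigl(\frac b2\,\zeta^2+c\,\zeta\bar w+\frac b2\,\bar w^2\Bigr).
\]
Its Husimi function shows that it is the centered Gaussian state with quadrature variances $\exp(2\artanh(c\pm b))$, in units of the vacuum variance.
It is therefore a squeezed thermal state.

\begin{theorem}\label{thm:gauss}
Let $b,c>0$ and $b+c<x<1$, and define $q,t\in(0,1)$ by
\[
 \artanh q\pm\artanh t=\artanh\bigl(x(c\pm b)\bigr).
\]
Then $\s_{b,c}$ has no Lebesgue decomposition with respect to $\r$ if and only if
\[
 q^3\le t^2\le q .
\]
\end{theorem}

\begin{proof}
Write $\s=\s_{b,c}$ and $p=I-\ket0\bra0$.
Conjugation by $\sqrt\theta$ multiplies $b$ and $c$ by $x$.
Hence $\s=\sqrt\theta\,\s_{b/x,c/x}\sqrt\theta$, and $p\s p$ is dominated by a multiple of $\r$.
By (A3), $p\s p=A\r A$ with a bounded $A\ge0$.
Then $K=\sqrt\r A\sqrt\r$ and $\sqrt\r\,\s p=K\sqrt\r A$.
Since $\ran(\sqrt\r A^{1/2})=\ran K^{1/2}$, we have $p\H\subset\D$.
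By Lemma \ref{lem:range}, the decomposition exists if and only if $\ket0\in\D$. This means
\begin{equation}\label{eq:nu}
 \int\lambda^{-3/2}\,d\nu(\lambda)<\infty,
\end{equation}
where $\nu$ is the spectral measure of $K^2$ in the vector $\sqrt\r\,\s\ket0$.

The operator $G:=\sqrt\theta\,\s\sqrt\theta=\s_{xb,xc}$ has blocks $pGp=K^2$ and $pG\ket0=\sqrt\r\,\s\ket0$.
Put $M(u):=\bra0(G+u)^{-1}\ket0$ for $u>0$, and $M(0):=\lim_{u\downarrow0}M(u)\le\infty$.
The Schur complement formula gives $1/M(u)=\bra0G\ket0+u-\int(\lambda+u)^{-1}d\nu$. Therefore
\[
 \Delta(u):=\frac1{M(u)}-\frac1{M(0)}=u+\int\frac{u\,d\nu(\lambda)}{\lambda(\lambda+u)} .
\]
Since $\int_0^1u^{-1/2}(\lambda+u)^{-1}du=2\lambda^{-1/2}\arctan(\lambda^{-1/2})$, condition \eqref{eq:nu} is equivalent to
\begin{equation}\label{eq:test}
 \int_0^1u^{-3/2}\Delta(u)\,du<\infty .
\end{equation}

Comparing variances, we see that $G=\Lambda\,Sq^{a^*a}S^*$, where $\Lambda>0$ and $S$ is the squeezing operator with parameter $\artanh t$.
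The photon number distribution of the squeezed vacuum gives
\[
 M(u)=\sum_{k\ge0}\frac{w_k}{\Lambda q^{2k}+u},\qquad
 w_k=\sqrt{1-t^2}\binom{2k}k\Bigl(\frac t2\Bigr)^{2k}\asymp\frac{t^{2k}}{\sqrt{k+1}} .
\]
Write $t=q^\gamma$ and $\ell:=\log(2/u)$ for $0<u\le1$.
Then $M(0)=\infty$ exactly when $\gamma\le1$.
For $\gamma<1$, the terms of $M(u)$ decrease geometrically on both sides of the index at which $q^{2k}\approx u$.
For $1<\gamma<2$, the same holds for the terms of $M(0)-M(u)$.
For $\gamma=1$, we have $M(u)\asymp\sum_{k\le\ell}(k+1)^{-1/2}$. Hence
\[
 \Delta(u)\asymp
 \begin{cases}
  u^{1-\gamma}\ell^{1/2}&(0<\gamma<1),\\
  u^{\gamma-1}\ell^{-1/2}&(1\le\gamma<2).
 \end{cases}
\]
For $\gamma\ge2$, termwise comparison with $\gamma=7/4$ gives $\Delta(u)=O(u^{3/4})$.
So \eqref{eq:test} fails exactly when $\frac12\le\gamma\le\frac32$.
\end{proof}

The region of failure has nonempty interior, and it contains the segment $b=c$, on which $q=t$.
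These states are the mixtures of coherent states $\ket\alpha$ whose amplitude $\alpha$ is real and normally distributed with mean zero and variance $b/(1-2b)$.
Such a mixture therefore has no Lebesgue decomposition with respect to $\r$ whenever its mean photon number is less than half that of the thermal state $\theta$.

\section{Concluding remarks}\label{sec:concl}

The decomposition \eqref{eq:FY} is unique on every von Neumann algebra, but its existence depends on finiteness.
The same obstruction reappears for sequences of density matrices, where it is detected by the spectral quantity $\kappa$.
When $\kappa>0$, the two classical descriptions of contiguity lead to different quantum notions.
Theorem \ref{thm:first} shows that the one adopted in \cite{FY20} is the one seen by measurements that asymptotically attain the fidelity.

Some questions remain.
The alternatives behind Corollary \ref{cor:iid} come from an ultraproduct, and we have no control of their correlations.
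We do not know whether they can be chosen to be separable states.
We have also not treated the Gaussian states with $b+c\ge x$, for which the reduction in Theorem \ref{thm:gauss} to a single vector may break down.

\appendix
\section*{Appendix: Notation and standard facts}

A vector $\psi$ {\em represents} the functional $\omega_\psi:=\ip{\psi}{\,\cdot\,\psi}$.
We write $A\r A^*$ for $\r(A^*\cdot A)$, $[\mathcal L]$ for the projection onto the closure of a subspace $\mathcal L$, and $\sim$ for Murray--von Neumann equivalence.
A projection is {\em finite} if it is not equivalent to a proper subprojection, and $\M$ is finite if $I$ is.
The probability that an observable $X$ exceeds $m$ in the state $\s$ is denoted by $\s\{X>m\}$.
A {\em measurement} is a normalized positive $\M$-valued measure, and a {\em channel} is the predual of a normal unital completely positive map.
For probability measures, $F(P,Q):=\int\sqrt{dP\,dQ}$, and $Q_n\lhd P_n$ means that $P_n(A_n)\to0$ implies $Q_n(A_n)\to0$.

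\medskip\noindent
(A1) In standard form, every normal positive functional has a representative.
One has $s(\omega_\psi)=[\M'\psi]$.
Moreover, $\omega_\eta\le\omega_\psi$ if and only if $\eta=C\psi$ for a contraction $C\in\M'$ \cite{Tak}.

\medskip\noindent
(A2) The {\em fidelity} $F(\omega_\psi,\omega_\xi)$ is the norm of the functional $C\mapsto\ip{\psi}{C\xi}$ on $\M'$.
It is independent of the representation and of the representatives.
The vectors $\psi$ and $\xi$ are {\em parallel} if this functional is positive or, equivalently, if $\ip\psi\xi=F(\omega_\psi,\omega_\xi)$.
Any two normal positive functionals have parallel representatives.
The fidelity is subadditive in each argument, does not decrease under channels, and satisfies
$|F(\r,\s)-F(\r',\s)|^2\le\|\r-\r'\|\,\|\s\|$.
See \cite{Alberti} and \cite[Section 1.2]{AP}.
For matrices, $F(\r,\tau)=\|\sqrt\r\sqrt\tau\|_1$, and the Fuchs--van de Graaf inequalities read
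\[
 \Tr(\r+\tau)-2F(\r,\tau)\le\|\r-\tau\|_1\le\sqrt{(\Tr(\r+\tau))^2-4F(\r,\tau)^2}.
\]

\medskip\noindent
(A3) If $\s\le c^2\r$, then $\s=X\r X$ for some $X\in\M$ with $0\le X\le c\,s(\r)$ \cite{Sakai}.

\medskip\noindent
(A4) If $[\M\xi]=[\M\eta]$, then $[\M'\xi]\sim[\M'\eta]$ in $\M$.
For projections $e,f\in\M$, one has $e-e\wedge f\sim e\vee f-f$.
See \cite[Sections 6.1 and 7.2]{KR}.

\medskip\noindent
(A5) If $s(\omega)\le s(\r)$, then $\|(\omega-C\r)_+\|\to0$ as $C\to\infty$.
Indeed, this norm is the maximum of $(\omega-C\r)(X)$ over $0\le X\le I$.
Every weak cluster point of maximizers is annihilated by $\r$, and hence by $\omega$.

\medskip\noindent
(A6) Let $\A$ be the $C^*$-algebra of bounded sequences $(A_n)$ with $A_n\in B(\H_n)$.
A sequence $\varphi_n$ that is bounded in trace norm has the {\em ultralimit} $\varphi_\U\in\A^*$, which satisfies
\[
 \varphi_\U((A_n)):=\lim_{n\to\U}\Tr\varphi_nA_n,\qquad
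 \|\varphi_\U\|=\lim_{n\to\U}\|\varphi_n\|_1 .
\]
The ultralimits form a closed two-sided invariant subspace of $\A^*$.
They are therefore exactly the normal functionals on a central summand $\M_\U$ of $\A^{**}$ \cite[Section III.2]{Tak}.
This is Groh's ultraproduct \cite{Groh,AH}.
The image of $\A$ is weakly dense in it, and we use the same letter for an element of $\A$ and its image.
For Hermitian $\varphi_n$, the norm formula gives $\|(\varphi_\U)_\pm\|=\lim_\U\Tr(\varphi_n)_\pm$.
Hence normal positive functionals are ultralimits of positive operators, and normal states are ultralimits of density operators.
Finally, positive functionals are orthogonal exactly when the norm of their difference is the sum of their norms.
By (A2), $\tau_\U\perp\r_\U$ is thus equivalent to $\lim_\U F(\r_n,\tau_n)=0$.

\end{document}
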